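# Causal Offline Reinforcement Learning with Instrumental Variables beyond Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point-identified methods for offline reinforcement learning (RL) with instrumental variables assume that the confounder enters the dynamics additively, or impose a homogeneity condition. We remove these restrictions. The next state may be an arbitrary function of a multivariate confounder, provided that the transition determines, at least approximately, the part of the confounder that drives behavior. Our main result is a global inequality: the interventional transition kernel is Lipschitz in the observed distribution, in total variation. Likelihood fitting therefore learns a near-optimal policy at the ordinary density estimation rate, with optimal dependence on instrument strength. For $K$ actions and a $d$-dimensional confounder, we show that a small random perturbation of any smooth behavior policy makes $2K(d+1)+3$ instrument values polynomially strong. For analytic dynamics with a continuous action, polylogarithmically many values give a nearly parametric rate. The results extend to confounders that persist over time and respond to actions.

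## 1 Introduction

Offline RL learns a policy from logged decisions. In healthcare and recommendation, those decisions often rely on unrecorded information that also affects what happens next. An instrumental variable (IV) supplies variation in the actions that is unrelated to this information.

Liao et al. (2024) gave the first sample complexity bound for offline RL with an IV. Their dynamics are $x'=F^*(x,a)+e$, with an i.i.d. Gaussian confounder $e$. An action then has the same effect at every value of the confounder. This excludes a common source of confounding, in which a physician treats the patients she expects to benefit.

They leave the general model $x'=F(x,a,e)$ open. As they explain, it is not identified without restrictions, and the usual remedy, monotonicity in a scalar $e$, leads to a nonsmooth moment condition. States in RL are rarely scalar. We use a different source of information.

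**Example 1 (Three physicians).** Let $e\in[-1,1]$ be unrecorded severity, and let a physician $z\in\{1,2,3\}$ be assigned uniformly at random. For $|\theta|\le 1/8$ and $0<\gamma\le1/8$, the three treatment probabilities are
$$\tfrac12+\theta e,\qquad \tfrac12+\theta e+\gamma,\qquad \tfrac12+\theta e+\gamma e .$$
The second physician treats more often, and the third reacts differently to severity. The third physician makes it possible to match treated and untreated patients of equal severity, without knowing how severity affects the next state.

This suggests the following question.

> *Can differences in how decision makers respond to a confounder replace additivity, with polynomial sample complexity?*

We show that they can.

1. **Well-posedness.** We bound the distance between the interventional kernels of two models by the distance between their observed laws, plus decoding errors (Theorem 2). Only the true model needs a strong instrument. Neither model needs additivity, monotonicity or smoothness.
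2. **Policy learning.** With exact decoding, $\tilde O(CH^4\log|\mathcal M|/(\mu^2\epsilon^2))$ transitions suffice to learn an $\epsilon$-optimal policy (Theorem 3). Here $\mathcal M$ is the model class, $C$ measures coverage, $H$ is the horizon and $\mu$ is the instrument strength. The factor $\mu^{-2}\epsilon^{-2}$ is necessary (Proposition 4).
3. **Strong instruments are typical.** After a small random perturbation of any smooth behavior policy, $1/\mu$ is polynomially bounded, with no dependence on the state dimension (Theorem 5).
4. **Continuous actions and persistent confounders.** The same algorithm handles both (Theorem 6 and Proposition 7).

### 1.1 Related Work

**RL with instruments.** Fu et al. (2022) and Xu et al. (2023) treat discrete actions under homogeneity conditions of the kind introduced by Wang and Tchetgen Tchetgen (2018). Chen and Zhang (2023) work with partial identification bounds. For persistent confounding, Han (2021) uses additional excluded variables, and Kausik et al. (2024) cluster trajectories with a finite global confounder. In the static problem, Yao and Yin (2026) combine an instrument with a separate proxy. We need no proxy.

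**Nonseparable IV models.** The scalar monotone model is due to Chernozhukov and Hansen (2005) and Chernozhukov, Imbens and Newey (2007). Estimation rates appear in Horowitz and Lee (2007), Chen and Pouzo (2012) and Feng et al. (2026). Vuong and Xu (2017) match outcomes across treatment arms in this model. Gunsilius (2023) and Holovchak et al. (2025) use a monotone first stage.

The closest works are Nasr-Esfahany et al. (2023) and Kono (2026). The first proposes fitting bijective causal models as generative models, as we do. Its IV theorem gives identification for scalar monotone mechanisms, and De Sousa Ribeiro et al. (2025) consider monotone vector maps. Kono treats cyclically monotone vector outcomes. He proves local identification, global identification when one instrument value determines a binary treatment, and consistency. We know of no earlier global stability bound or finite-sample guarantee for non-monotone, multivariate models of this kind.

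**Borrowed ideas.** Decodability is familiar from block MDPs (Du et al., 2019), and auxiliary variables are used to align latent coordinates in nonlinear ICA (Hyvärinen et al., 2019). Pessimism over a likelihood set follows Uehara and Sun (2022), and the likelihood bound is standard (Zhang, 2006). Theorem 5 is a smoothed analysis in the sense of Spielman and Teng (2004). Its proof covers a set of normalized secants, as in Baraniuk and Wakin (2009).

### 1.2 Notation

All spaces are standard Borel and all maps are jointly measurable. We write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$, and $[K]=\{1,\dots,K\}$. For a function $g$ of an instrument with law $q$, let $\|g\|=\int|g|\,dq$. The measure $da$ on actions is counting measure in the finite case and a fixed probability measure in the continuous case.

## 2 Problem Setup

### 2.1 Non-additive Confounded MDPs

The state $x$ includes the step index. The horizon $H$, the initial state law and the reward $r(x,a)\in[0,1]$ are known. A model $M$ consists of:

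- a confounder space $\mathcal U$ and a confounder law $\rho(\cdot\mid x)$;
- a behavior policy, with density $b_a(x,z,e)$ at action $a$;
- a transition function $F$;
- a decoder $G(x,a,x')\in\mathcal U$.

**Observation setting.** At state $x$, the environment independently draws an instrument $z\sim q(\cdot\mid x)$, a confounder $e\sim\rho(\cdot\mid x)$ and noise $\zeta$. Then
$$a\sim b_\cdot(x,z,e),\qquad x'=F(x,a,e,\zeta).$$
The learner sees $(x,z,a,x')$. All models share $q$. Let $O^M_x$ be the law of $(z,a,x')$ given $x$.

**Evaluation setting.** A policy $\pi(\cdot\mid x)$ chooses actions without seeing $e$. The potential next states are $y_a=F(x,a,e,\zeta)$, and the interventional kernel $P^M_{x,a}$ is the law of $y_a$. Let $V^M(\pi)$ be the expected total reward under this kernel.

We omit the superscript for the true model $M^*$. We write $\bar d_\pi$ for the true law of the state under $\pi$, averaged over the $H$ steps.

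The kernels under consideration have densities $p_a^M(y)$ with respect to a common measure $dy$, which may depend on $(x,a)$. This is automatic for countably many models. We often suppress $x$, and write $b_a(e)$ for the function $z\mapsto b_a(x,z,e)$. The density of $(a,x')$ given $(x,z)$ is then
$$o_a(y)=p_a(y)\,\bar b_a(y),\qquad \bar b_a(y):=\mathbb E[b_a(e)\mid y_a=y]. \tag{1}$$

### 2.2 Decodability

The **defect** of a model at state $x$ is
$$\delta_M(x)=\int \mathbb E\,\big\|b_a(e)-b_a(G(x,a,y_a))\big\|\,da .$$
It measures how far a transition is from determining the behaviorally relevant part of the confounder. The learner does not know $G$.

**Remark 1 (Examples).** The defect is zero in the additive model, with $G=x'-F^*(x,a)$. It is also zero whenever $x'=f(x,a,v)$ is injective in a latent vector $v$ and $e=\chi(v)$. This includes monotone models and all invertible flows. Behavior may depend on further hidden variables that are independent of $z$ jointly with $v$, since these can be averaged out given $v$.

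Noisy models have small defect. Suppose there are $K$ actions, $\mathcal U$ is compact and $b$ is $L$-Lipschitz in $e$. Let $x'=f(x,a,e)+\zeta$, with $f$ continuous and noncontracting in $e$. Nearest-point decoding gives $\delta_M\le2KL\,\mathbb E|\zeta|$.

**Remark 2 (Some restriction is necessary).** If $b_1\ge c>0$, a random fraction $c$ of the population can be declared to always take action 1. Their outcomes under other actions can then be changed freely without changing the data (Manski, 1990).

## 3 IV-Aided Likelihood Planning

### 3.1 A Coupling between Models

When the defect is zero, (1) shows that the law of $z$ given $(x,a,x')$ reveals $b_a(e)$ up to a scale factor. The scale factors must make the action probabilities sum to one at every value of $z$. The next proposition shows that any decodable model that fits the data nearly solves this equation.

**Proposition 1.** *Fix a state, and let $\tilde M$ be any model. Draw the potential next states $(\tilde y_a)_a$ from $\tilde M$, using one confounder for all actions. With $p_a$ and $G$ taken from the true model, set*
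$$\lambda_a=\frac{p_a(\tilde y_a)}{\tilde p_a(\tilde y_a)},\qquad e_a=G(x,a,\tilde y_a). \tag{2}$$
*Then $\mathrm{TV}(P_{x,a},\tilde P_{x,a})=\mathbb E(1-\lambda_a)_+$ for every $a$, and*
$$\mathbb E\,\Big\|\int\lambda_a\,b_a(e_a)\,da-1\Big\|\le 2\,\mathrm{TV}(O_x,\tilde O_x)+\delta_{M^*}(x)+2\delta_{\tilde M}(x). \tag{3}$$

The only behavior policy on the left of (3) is the true one. Comparing two nonparametric models thus reduces to a geometric question about the functions $b_a(e)$.

### 3.2 Algorithm

**Assumption 1 (Data).** The tuples $(x_t,z_t,a_t,x_t')_{t=1}^T$ are i.i.d., with $x_t\sim\nu$ and the remaining variables drawn from $O_{x_t}$.

For example, one may take a uniformly chosen transition from each of $T$ independent episodes.

**Assumption 2 (Model class).** The class $\mathcal M$ contains $M^*$, and each member has defect at most $\delta$ at every state. There are $\mathcal N$ nonnegative functions $\bar o$, each of total mass at most $1+1/T$ at every state, such that every density $o^M$ is bounded pointwise by one of them.

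For a finite class, one can take $\mathcal N=|\mathcal M|$. Set $\beta=1+\log(2\mathcal NT)$.

> **Algorithm 1.**
>
> **Phase 1 (Estimation).** Let $\ell(M)=\sum_t\log o^M(a_t,x_t'\mid x_t,z_t)$, and form $\hat{\mathcal M}=\{M\in\mathcal M:\ell(M)\ge\sup_{\mathcal M}\ell-\beta\}$.
>
> **Phase 2 (Planning).** Return $\hat\pi\in\arg\max_\pi\inf_{M\in\hat{\mathcal M}}V^M(\pi)$.

An approximate maximizer adds its optimization error to the bounds below.

Consider a flow $x'=f(x,a,v)$ in which $v$ has density $\psi$ and $e=\chi(v)$. Each term of $\ell$ is
$$\log b_a(x,z,\chi(v))+\log\psi(v)+\log|\det\nabla_{x'}v|,\qquad v=f(x,a,\cdot)^{-1}(x').$$
This objective is smooth when its components are, and it needs no dual function class.

## 4 Theory

### 4.1 Finite Actions

Let there be $K\ge2$ actions.

**Instrument strength.** Let $\mu(x)\in[0,1]$ be the largest number such that, for all $\lambda_a\ge0$ and $e_a\in\mathcal U$,
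$$\Big\|\sum_a\lambda_a\,b_a(e_a)-1\Big\|\ \ge\ \mu(x)\max_a|\lambda_a-1|. \tag{4}$$
If all $e_a$ were required to be equal, this would be the usual rank condition. Allowing them to differ is the cost of dropping additivity. We write $R$ for the function inside the norm.

In Example 1, label the actions $0$ and $1$, and put $D=\lambda_1e_1-\lambda_0e_0$. Then
$$R_1=\tfrac12(\lambda_0+\lambda_1)-1+\theta D,\qquad R_2-R_1=\gamma(\lambda_1-\lambda_0),\qquad R_3-R_1=\gamma D.$$
Each left side is at most $3\|R\|$ in absolute value, which gives $\mu\ge\gamma/3$. Without the third physician, $\mu=0$ whenever $\theta\neq0$.

**Theorem 2 (Well-posedness).** *For every state $x$ and every model $\tilde M$,*
$$\mu(x)\,\max_a\mathrm{TV}(P_{x,a},\tilde P_{x,a})\ \le\ 2\,\mathrm{TV}(O_x,\tilde O_x)+\delta_{M^*}(x)+2\delta_{\tilde M}(x).$$

The competing model may be far from the truth, and its confounder may have a different dimension. In particular, $\mu(x)>0$ gives global identification among all models of defect zero.

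**Theorem 3 (Policy learning).** *Let Assumptions 1 and 2 hold. Let $\pi$ be any policy with $\bar d_\pi\le C\nu$, and set $\mu_\pi=(\mathbb E_{\bar d_\pi}\,\mu(x)^{-2})^{-1/2}$. Then*
$$\mathbb E[V(\pi)-V(\hat\pi)]\le\frac{H^2}{\mu_\pi}\Big(6\sqrt{\frac{C\beta}{T}}+3\delta\Big).$$
*If every policy $\pi'$ satisfies $\bar d_{\pi'}\le C\nu$ and $\mu_{\pi'}\ge\mu$, then ordinary value iteration on a maximum likelihood model attains twice this bound, with $\mu$ in place of $\mu_\pi$.*

The strength does not deteriorate as $\mathcal M$ grows, so nonparametric classes incur no ill-posedness penalty.

**Proposition 4 (Lower bounds).** *Let $K=2$.*

*(i) For every behavior policy of strength $\mu$ and every $\mu'>\mu$, there are two models of defect zero, the first using that policy, with $\mathrm{TV}(O,\tilde O)<\mu'\max_a\mathrm{TV}(P_a,\tilde P_a)$.*

*(ii) For every $T$ and $0<\gamma\le1/8$, there are two models of defect zero with $H=2$, $C\le2$ and $\mu\ge\gamma/3$ such that every algorithm using $T$ episodes has expected suboptimality at least $\min\{1/48,\ 1/(168\gamma\sqrt T)\}$ on one of them.*

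Thus, for two actions, the constant in Theorem 2 is optimal within a factor of two for every behavior policy.

It remains to show that (4) usually holds with a useful constant. Let $q$ be uniform on $[m]$ and $\mathcal U=[-1,1]^d$. Here $d$ counts only the hidden coordinates that behavior reacts to, since the others can be placed in $\zeta$. Starting from an arbitrary base policy $b^0$, give each instrument value its own small intercepts and slopes:
$$b_a(x,z,e)=b^0_a(x,z,e)+\xi_{z,a}\cdot(1,e),\qquad \xi_{z,K}=-\sum_{a<K}\xi_{z,a}. \tag{5}$$
The entries of $\xi_{z,a}$, for $z\in[m]$ and $a<K$, are independent with densities at most $1/(2\sigma)$, where $\sigma\le1$. They are drawn once, and the dynamics do not depend on them.

**Theorem 5 (Smoothed instrument strength).** *Suppose that (5) is almost surely a policy and that, for a constant $L\ge1$,*
$$\|\nabla_eb_a\|_1\le L,\qquad \|\nabla_eb_a(x,z,e)-\nabla_eb_a(x,z,e')\|_1\le L\|e-e'\|_\infty .$$
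*Put $N=K(d+1)$ and $\bar\sigma=\sigma/(400KL)$. Assume one of the following:*

- *$m\ge2N+3$ and $\mu_0=\bar\sigma^2$;*
- *$m\ge1+(N+1)\log(9/\bar\sigma)$ and $\mu_0=\bar\sigma$.*

*Then, for every $x$ and $0<u\le1$,*
$$\mathbb P_\xi\big(\mu(x)<u\mu_0\big)\le u^{(m-1)/2}.$$
*Fix a policy $\pi$, and suppose the hypotheses of Theorem 3 hold for almost every $\xi$ with the same $C,\beta,\delta$. Averaging over $\xi$ and the data,*
$$\mathbb E[V(\pi)-V(\hat\pi)]\le\frac{2H^2}{\mu_0}\Big(6\sqrt{\frac{C\beta}{T}}+3\delta\Big).$$

With $\delta=0$, the second case gives sample complexity $O(CH^4K^2L^2\beta\,\sigma^{-2}\epsilon^{-2})$. The state space and the dynamics enter only through $C$ and $\beta$.

**Remark 3 (Number of instrument values).** The order $Kd$ cannot be reduced in this theorem. Take $b^0=1/K$ and $m<N$. Then $R$ is an affine function of the $N$ coordinates of $(\lambda_a(1,e_a))_a$, and it vanishes at $\lambda_a=1$, $e_a=0$. Almost surely, the kernel of its linear part contains a direction that changes $\lambda_1-\lambda_K$. Hence $\mu=0$.

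### 4.2 Continuous Actions

With continuous actions even the additive problem can be ill-posed, so we need some regularity in $a$. Keep $q$ and $\mathcal U$ as above. Let $\phi_0=1,\phi_1,\dots,\phi_J$ be bounded and orthonormal in $L^2(da)$, and put $\kappa=\sum_{j=0}^J\sup_a|\phi_j(a)|$.

A *path* is a map $a\mapsto w_a=\lambda_a(1,e_a)$ with $\lambda_a\ge0$ and $e_a\in\mathcal U$. Its coefficients are $\hat w_j=\int w_a\phi_j(a)\,da$. For $0<\tau\le1$, let $\mathcal W$ be the set of paths with
$$\sup_a\|w_a\|_\infty\le1,\qquad \sup_a\Big\|w_a-\sum_{j=0}^J\hat w_j\phi_j(a)\Big\|_\infty\le\tau .$$

**Assumption 3 (Regularity in the action).** There is a constant $B\ge1$ with the following property. For every state and every $\tilde M\in\mathcal M$, the random path given by (2) lies in $B'\mathcal W$, for a positive random variable $B'$ with $\mathbb EB'\le B$.

This assumption does not involve the behavior policy. We perturb that policy as
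$$b_a(x,z,e)=b_a^0(x,z,e)+\sum_{j=1}^J\phi_j(a)\,\xi_{z,j}\cdot(1,e), \tag{6}$$
where again the entries are independent with densities at most $1/(2\sigma)$ and $\sigma\le1$.

**Theorem 6 (Continuous actions).** *Fix a policy $\pi$. Suppose that, for almost every $\xi$ and with the same constants, Assumptions 1–3 hold and $\bar d_\pi\le C\nu$. Suppose also that (6) is a policy bounded by $L\ge1$ and $L$-Lipschitz in $e$ for $\|\cdot\|_\infty$. If*
$$m\ge1+\big((J+1)(d+1)+1\big)\log(3\kappa/\tau),$$
*then, averaging over $\xi$ and the data,*
$$\mathbb E[V(\pi)-V(\hat\pi)]\le\frac{61\kappa LH^2}{\sigma}\Big(6\sqrt{\frac{C\beta}{T}}+3\delta+10LB\tau\Big).$$

**Remark 4 (Analytic dynamics).** Take actions in $[-1,1]$ and normalized Legendre polynomials, so that $\kappa\le(J+1)^{3/2}$. For two flows on a torus, put $\Psi_a=f(x,a,\cdot)^{-1}\circ\tilde f(x,a,\cdot)$. The path is
$$w_a=\frac{\psi(\Psi_a(\tilde v))\,|\det\nabla\Psi_a(\tilde v)|}{\tilde\psi(\tilde v)}\,\big(1,\chi(\Psi_a(\tilde v))\big).$$
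Suppose the flows, their inverses, $\log\psi$ and $\chi$ are uniformly analytic over the class. Then $w$ is analytic and bounded by some $B$ in an ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$.

Such a function is within $2B\varrho^{-J}/(\varrho-1)$ of a polynomial of degree $J$ (Trefethen, 2013, Theorem 8.2). The Legendre projection has supremum operator norm at most $\kappa$. Hence Assumption 3 holds with $\tau=1/T$ for $J=O(\log T)$.

If $b^0$ is bounded below, $\sigma$ may be of order $1/(d\kappa)$. Then $m=O(d\log^2T)$ instrument values give, for $\delta=0$, suboptimality $O\big(dH^2\sqrt{C\beta/T}\,\log^3T\big)$.

### 4.3 Persistent Confounders

Now let $e_h$ be drawn, in both settings, from an arbitrary kernel given $(x_{1:h},a_{1:h-1},e_{1:h-1})$. The instruments and noise remain fresh at each step.

**Proposition 7.** *Suppose $G(x,a,F(x,a,e,\zeta))=e$ almost surely for all $(x,a,e)$. With state $s_h=(x_{1:h},a_{1:h-1})$, the process is a model as in Section 2, with defect zero and the same behavior policy. If the kernel of $e_h$ depends only on $(x_h,a_{h-1},e_{h-1})$, this also holds with $s_h=(x_{h-1},a_{h-1},x_h)$.*

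All the preceding theorems therefore apply on the enlarged state, with unchanged instrument strength. The second case includes global confounders and action-dependent Markov confounders. It needs coverage only of consecutive pairs of steps, and no mixing condition. In the first case, $C$ concerns whole histories and may be exponential in $H$.

## 5 Conclusion and Discussions

Additivity is not needed for sample-efficient offline RL with instruments. When transitions reveal the relevant confounder and decision makers respond to it in varied ways, accurate prediction of the data forces accurate prediction of interventions.

Four limitations remain.

- The guarantees are statistical. Likelihood maximization may be nonconvex, and we give no polynomial running time comparable to that of the stochastic gradient method of Liao et al. (2024).
- The class must model the behavior policy as well as the dynamics.
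- Condition (4) asks more of the instrument than the additive model does.
- For continuous actions, our bound requires the number of instrument values to grow with the desired accuracy.

## Appendix A. Proof Sketch

Proposition 1 generates all potential outcomes from the competing model and reads them with the true decoder. The likelihood ratios then nearly solve $\int\lambda_ab_a(e_a)\,da=1$. Instrument strength forces them to be close to one, which controls the interventional kernels.

For the smoothed results, write $w_a=\lambda_a(1,e_a)$. The perturbation acts linearly on the differences between these vectors. A fixed tuple of unequal vectors is therefore unlikely to satisfy the equation at all $m$ instrument values. A covering argument makes this uniform. For finite actions, we first divide by the size of the differences, so that one cover handles all scales.

## Appendix B. Proofs

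### B.1 Proof of Proposition 1 and Theorem 2

Since $\tilde y_a$ has density $\tilde p_a$,
$$\mathbb E(1-\lambda_a)_+=\int(\tilde p_a-p_a)_+\,dy=\mathrm{TV}(P_a,\tilde P_a).$$

Let $\tilde e$ be the confounder drawn from $\tilde M$, and let $c_a(y)=\mathbb E[\tilde b_a(\tilde e)\mid\tilde y_a=y]$. Because $\int\tilde b_a(\tilde e)\,da=1$, the left side of (3) is at most $\int\mathbb E\|\lambda_ab_a(e_a)-\tilde b_a(\tilde e)\|\,da$. Decompose the difference as
$$\lambda_a\big[b_a(e_a)-\bar b_a(\tilde y_a)\big]+\big[\lambda_a\bar b_a(\tilde y_a)-c_a(\tilde y_a)\big]+\big[c_a(\tilde y_a)-\tilde b_a(\tilde e)\big].$$
We bound the integrated expected norm of each term.

For the first term, a change of measure and conditional Jensen's inequality give the bound
$$\iint p_a(y)\,\|b_a(G(x,a,y))-\bar b_a(y)\|\,dy\,da\le\delta_{M^*}.$$

For the second, (1) gives the bound
$$\iint\|p_a(y)\bar b_a(y)-\tilde p_a(y)c_a(y)\|\,dy\,da=2\,\mathrm{TV}(O_x,\tilde O_x).$$

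For the third, add and subtract $\tilde b_a(\tilde G(x,a,\tilde y_a))$. One resulting term contributes $\delta_{\tilde M}$ by definition. The other contributes at most $\delta_{\tilde M}$ by conditional Jensen's inequality. This proves (3).

For Theorem 2, apply (4) to each realization of (2) and take expectations. For every $a$, this gives $\mu\,\mathbb E(1-\lambda_a)_+\le\mathbb E\|R\|$. Now use (3). ∎

### B.2 Proof of Theorem 3

Telescoping the Bellman equations of $M$ along a true trajectory gives
$$V(\pi)-V^M(\pi)=\sum_{h=1}^H\mathbb E_\pi\int V^{M,\pi}_{h+1}\,d(P_{x_h,a_h}-P^M_{x_h,a_h}),$$
where $V_{h+1}^{M,\pi}\in[0,H]$ is the value-to-go in $M$. Hence
$$|V(\pi)-V^M(\pi)|\le H^2\,\mathbb E_{\bar d_\pi}\sup_a\mathrm{TV}(P_{x,a},P^M_{x,a}). \tag{7}$$

Work on the event of Lemma 8. Since $M^*\in\hat{\mathcal M}$, the definition of $\hat\pi$ implies
$$V(\pi)-V(\hat\pi)\le\sup_{M\in\hat{\mathcal M}}\big(V(\pi)-V^M(\pi)\big). \tag{8}$$
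For $M\in\hat{\mathcal M}$, Theorem 2, Cauchy–Schwarz and $\bar d_\pi\le C\nu$ bound (7) by
$$H^2\,\mathbb E_{\bar d_\pi}\frac{2\,\mathrm{TV}(O_x,O^M_x)+3\delta}{\mu(x)}\le\frac{H^2}{\mu_\pi}\Big(2\sqrt{\frac{6C\beta}{T}}+3\delta\Big).$$
The complementary event contributes at most $H/T\le H^2\mu_\pi^{-1}\sqrt{C\beta/T}$. Since $2\sqrt6+1<6$, the first claim follows.

For the second claim, a maximum likelihood model belongs to $\hat{\mathcal M}$. Apply the bound on (7) to both $\pi$ and the optimal policy of that model. ∎

### B.3 Proof of Proposition 4

Label the actions $0$ and $1$.

**Part (i).** In (4), take $e_0=e_1$, weight zero on the less likely action and weight one on the other. This shows $\mu\le1/2$, so we may assume $\mu'<1$. Choose a tuple with $\|R\|<\mu'\max_a|\lambda_a-1|$, and put $\Lambda=\lambda_0+\lambda_1$, which is positive.

We may assume $\Lambda\ge1$. Indeed, write $\lambda_a=\Lambda l_a$ and $S=\|\sum_al_ab_a(e_a)\|$. For $\Lambda\le1$,
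$$\frac{\|R\|}{\max_a|\lambda_a-1|}=\frac{1-\Lambda S}{1-\Lambda\min_al_a}.$$
This is below one, so $S>\min_al_a$. The ratio therefore decreases when $\Lambda$ is raised to one.

In the first model, draw $i\in\{0,1\}$ with probability $\lambda_i/\Lambda$, and set $e=e_i$ and $y_0=y_1=i$. Given $z$, the event $E=\{x'=a\}$ has probability $(1+R(z))/\Lambda$.

The second model has two confounder values. The first has probability $1/\Lambda$ and outcomes $y_a=a$. The second has outcomes $y_a=1-a$. Their behavior policies are the first model's laws of $a$ given $(z,E)$ and $(z,E^c)$, respectively, chosen arbitrarily on null events.

Both models have defect zero. Their observed laws differ only in the probability of $E$ given $z$, so $\mathrm{TV}(O,\tilde O)=\|R\|/\Lambda$. Also $\mathrm{TV}(P_a,\tilde P_a)=|\lambda_a-1|/\Lambda$. This proves (i).

**Part (ii).** At the first step, use Example 1 with $e$ uniform on $[-1,1]$ and
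$$y_1=e+\theta(e^2-1),\qquad y_0=e-\theta(e^2-1).$$
Both maps are increasing bijections of $[-1,1]$, so the defect is zero. At the second step, use the same model with $\theta=0$. The only reward is $(1+x_2)/2$. The values of the two initial actions differ by $2|\theta|/3$, and the better action depends on the sign of $\theta$.

Let $k_z(e)$ equal $0$, $1$ and $e$ for $z=1,2,3$. The observed density at the first step is
$$o^\theta=\frac14\pm\frac{\gamma\,k_z(e)}{2(1\pm2\theta e)},$$
with plus signs for $a=1$, where $e$ is the preimage of $y$. Since $|e-y|\le|\theta|$, we have $|o^\theta-o^0|\le2\gamma|\theta|$. Also $o^\theta\ge1/6$.

The density of $x_2$ is thus at least $1/3$ in the data, and it is at most $2/3$ under any policy. So $C\le2$. The space of pairs $(a,y)$ has measure four, which gives
$$\mathrm{KL}(o^\theta,o^{-\theta})\le\chi^2(o^\theta,o^{-\theta})\le4\cdot6\cdot(4\gamma\theta)^2=384\gamma^2\theta^2 .$$

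Take $\theta=\min\{1/8,\,1/(28\gamma\sqrt T)\}$. By Pinsker's inequality, the laws of the data under $\pm\theta$ are within total variation $1/2$. Under one of them, the returned policy takes the worse action with probability at least $1/4$. Its expected suboptimality is at least $\theta/6$. ∎

### B.4 Proof of Theorem 5

Fix $x$ and $0<t\le1$. For $g\in\mathbb R^m$, define the seminorm $\operatorname{osc}(g)=\min_{c\in\mathbb R}\|g-c\|$.

**Step 1: Normalized residuals.** For $k\in[K]$, let $\Theta_k$ be the set of tuples $(e,s,(l_a,v_a)_{a\ne k})$ satisfying
$$e\in\mathcal U,\quad 0<s\le2,\quad \|(l,v)\|_\infty=1,\quad 1+sl_a\in[0,1],\quad e+sv_a\in\mathcal U .$$
This set lies in a cube of side two in $\mathbb R^N$. Put $l_k=0$ and $v_k=0$, and define
$$g_z=\frac1s\Big(\sum_a(1+sl_a)\,b_a(z,e+sv_a)-1\Big).$$
Since $\sum_ab_a(z,e)=1$,
$$g_z=\sum_a\int_0^1\Big[l_a\,b_a(z,e+\alpha sv_a)+(1+\alpha sl_a)\,\nabla b_a(z,e+\alpha sv_a)\cdot v_a\Big]d\alpha .$$
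In particular, $|g_z|\le2KL$.

Suppose two points of $\Theta_k$ differ by at most $\eta$ in each coordinate. Then $e+\alpha sv_a$ changes by at most $4\eta$, and $1+\alpha sl_a$ by at most $3\eta$. The two terms in the integrand change by at most $5L\eta$ and $8L\eta$. So each $g_z$ is $13KL$-Lipschitz on $\Theta_k$.

**Step 2: A fixed tuple.** Put $w_a=(1+sl_a)(1,e+sv_a)$. Then $s|l_a|\le\|w_a-w_k\|_\infty$ and $s\|v_a\|_\infty\le2\|w_a-w_k\|_\infty$. Hence $\max_a\|w_a-w_k\|_\infty\ge s/2$, and so $\max_a\|w_a-w_K\|_\infty\ge s/4$.

The random part of $g_z$ is $s^{-1}\sum_{a<K}\xi_{z,a}\cdot(w_a-w_K)$. One of its coefficients has absolute value at least $1/4$. The variables $g_z$ are therefore independent, with densities at most $2/\sigma$. By Lemma 9,
$$\mathbb P(\operatorname{osc}(g)\le2t)\le(44t/\sigma)^{m-1}.$$

**Step 3: All tuples.** Divide the cube into cells of side at most $t/(13KL)$, and choose a point of $\Theta_k$ in each cell that meets it. This needs at most $(27KL/t)^N$ points. By Step 1 and a union bound, $\operatorname{osc}(g)>t$ throughout all the sets $\Theta_k$, except with probability
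$$(27KL/t)^{N+1}(44t/\sigma)^{m-1}. \tag{9}$$

**Step 4: Instrument strength.** Work on the good event. Take any tuple in (4), and let $\Lambda=\lambda_k=\max_a\lambda_a$. If $\Lambda=0$, or if all pairs $(\lambda_a,e_a)$ coincide, then $\|R\|=\max_a|\lambda_a-1|$.

Otherwise, $\lambda_a=\Lambda(1+sl_a)$ and $e_a=e_k+sv_a$ for a point of $\Theta_k$. Then $R=\Lambda sg+\Lambda-1$, so $\|R\|\ge\Lambda st$. It follows that
$$|\lambda_a-1|\le\Lambda s+|\Lambda-1|\le\|R\|+(1+2KL)\Lambda s\le\frac{3KL}{t}\|R\|.$$
Thus $\mu(x)\ge t/(3KL)$.

**Step 5: Constants.** Substituting $t=3KLu\mu_0$ in (9) and using $132/400\le1/3$ gives
$$\mathbb P(\mu(x)<u\mu_0)\le\Big(\frac9{u\mu_0}\Big)^{N+1}\Big(\frac{u\mu_0}{3\bar\sigma}\Big)^{m-1}.$$
In the first case, raise the exponent $N+1$ to $(m-1)/2$ to obtain $u^{(m-1)/2}$. In the second case, $(9/\bar\sigma)^{N+1}\le3^{m-1}$ and $N+1\le(m-1)/2$, which give the same bound.

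Since $(m-1)/2\ge3$,
$$\mathbb E_\xi\big(\mu_0/\mu(x)\big)^2\le1+\int_1^\infty v^{-3/2}\,dv=3 .$$
The law $\bar d_\pi$ does not depend on $\xi$. Fubini's theorem and Jensen's inequality give $\mathbb E_\xi\,\mu_\pi^{-1}\le\sqrt3/\mu_0$. Theorem 3 completes the proof. ∎

### B.5 Proof of Theorem 6

Fix $x$. Paths take values in the closed convex cone $\{(\lambda,v):\|v\|_\infty\le\lambda\}$. For $w=\lambda(1,e)$ and $w'=\lambda'(1,e')$, we have $\lambda'\|e-e'\|_\infty\le2\|w-w'\|_\infty$. Hence
$$|\lambda b_a(z,e)-\lambda'b_a(z,e')|\le3L\|w-w'\|_\infty .$$
The functional $S_z(w)=\int\lambda_ab_a(z,e_a)\,da$ is therefore $3L$-Lipschitz in the supremum norm of the path. It is positively homogeneous, and its random part is $\sum_{j=1}^J\xi_{z,j}\cdot\hat w_j$. Put $\omega(w)=\max_{1\le j\le J}\|\hat w_j\|_\infty$.

**Step 1: A cover.** The coefficients of a path in $\mathcal W$ lie in $[-1,1]^n$, where $n=(J+1)(d+1)$. Divide this cube into at most $(3\kappa/\tau)^n$ cells of side at most $\tau/\kappa$, and choose one path of $\mathcal W$ from each occupied cell. Every $w\in\mathcal W$ is within $3\tau$ of its representative $w'$ in the supremum norm, and $|\omega(w)-\omega(w')|\le\tau$.

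If $\omega(w')>0$, the variables $S_z(w')$ are independent with densities at most $1/(2\sigma\omega(w'))$. By Lemma 9, the inequality
$$\operatorname{osc}(S(w'))\ge\sigma\omega(w')/15$$
fails with probability at most $(11/30)^{m-1}\le\exp(-(m-1))$. It is trivial if $\omega(w')=0$. By the condition on $m$, it holds for all representatives with probability at least $1-\tau$. Call $x$ good in this case.

At a good state, every $w\in\mathcal W$ satisfies
$$\omega(w)\le\tau+\frac{15}{\sigma}\big(\operatorname{osc}(S(w))+9L\tau\big).$$

**Step 2: Stability at a good state.** Let $w\in B'\mathcal W$ and $R=S(w)-1$. By homogeneity and $\operatorname{osc}(S(w))\le\|R\|$,
$$D:=\sup_a\|w_a-\hat w_0\|_\infty\le\kappa\,\omega(w)+\tau B'\le\frac\kappa\sigma\big(15\|R\|+137L\tau B'\big).$$
The mean $\hat w_0$ lies in the cone. Let $\bar\lambda$ be its first coordinate. The constant path $\hat w_0$ has $S_z=\bar\lambda$ for all $z$, so $|\bar\lambda-1|\le\|R\|+3LD$. Therefore
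$$\sup_a|\lambda_a-1|\le\|R\|+4LD\le\frac{61\kappa L}{\sigma}\big(\|R\|+9L\tau B'\big).$$
By Proposition 1 and Assumption 3, every $M\in\mathcal M$ satisfies
$$\sup_a\mathrm{TV}(P_{x,a},P^M_{x,a})\le\frac{61\kappa L}{\sigma}\big(2\,\mathrm{TV}(O_x,O_x^M)+3\delta+9LB\tau\big).$$

**Step 3: Planning.** Use this bound in (7) and (8) at good states, and bound total variation by one elsewhere. The set of bad states does not depend on $M$, and its expected $\bar d_\pi$-mass is at most $\tau$. Apply Lemma 8 as in Appendix B.2. The additional term $H^2\tau$ is absorbed by replacing $9$ with $10$. ∎

### B.6 Proof of Proposition 7

In both settings, $e_j=G(x_j,a_j,x_{j+1})$ for $j<h$. So the kernel of $e_h$ is a function of $s_h$, for either choice of state under its stated hypothesis. Take this kernel as $\rho(\cdot\mid s_h)$.

The next state $s_{h+1}$ is a function of $(s_h,a_h,x_{h+1})$, and it contains $(x_h,a_h,x_{h+1})$. It therefore decodes $e_h$ exactly. The behavior policy and the confounder space are unchanged. ∎

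## Appendix C. Supporting Lemmas

**Lemma 8 (Likelihood).** *Under Assumptions 1 and 2, with probability at least $1-1/T$, the set $\hat{\mathcal M}$ contains $M^*$ and each of its members satisfies $\mathbb E_\nu\,\mathrm{TV}(O_x,O_x^M)^2\le6\beta/T$.*

*Proof.* Let $\mathsf h^2(f,g)=\int(\sqrt f-\sqrt g)^2\,d\nu\,dq\,da\,dy$. For each function $\bar o$ in Assumption 2, put $Z=\sum_t\log(\bar o/o)$, evaluated at the data. Then
$$\mathbb E\exp(Z)\le\exp(1),\qquad \mathbb E\exp(Z/2)\le\exp\big(\tfrac12-\tfrac T2\mathsf h^2(\bar o,o)\big).$$
By Markov's inequality and a union bound, with probability at least $1-1/T$, all $\mathcal N$ functions satisfy
$$Z\le\beta,\qquad T\,\mathsf h^2(\bar o,o)\le2\beta-1-Z .$$
The first inequality gives $M^*\in\hat{\mathcal M}$.

If $M\in\hat{\mathcal M}$ and $\bar o\ge o^M$, then $Z\ge-\beta$, so $\mathsf h^2(\bar o,o)\le(3\beta-1)/T$. Also $\mathsf h^2(\bar o,o^M)\le\int(\bar o-o^M)\le1/T$. The triangle inequality gives $\mathsf h^2(o^M,o)\le6\beta/T$. Finally, Cauchy–Schwarz at each state gives $\mathbb E_\nu\mathrm{TV}^2\le\mathsf h^2$. ∎

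**Lemma 9 (Small oscillation).** *If $g_1,\dots,g_m$ are independent with densities at most $\eta$, then $\mathbb P(\operatorname{osc}(g)\le t)\le(11\eta t)^{m-1}$.*

*Proof.* The minimum defining $\operatorname{osc}(g)$ is attained at one of the values $g_z$. Given that value, the other coordinates must lie in an $\ell_1$ ball of radius $mt$. A union bound over $z$ gives probability at most $m(2mt\eta)^{m-1}/(m-1)!$. Now use $m\le2^{m-1}$ and $m^{m-1}/(m-1)!\le\exp(m-1)$. ∎
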